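# The Price of Missing 2-Grams in DTD Inference

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider the automata that arise when a single occurrence regular expression (SORE) is learned from an incomplete sample. Such an automaton is that of the target with some edges missing, and existing algorithms repair it by enlarging its language. We ask how long an arbitrary regular expression must be to describe it exactly, and we determine the worst case up to a constant factor in the exponent. With $n$ symbols and $k\ge 2$ missing edges, it is $2^{\Theta(\log n+\min\{n,\sqrt{k\log k}\})}$. When every symbol misses at most $d$ successors, where $1\le d\le n^{1-\gamma}$ for a fixed $\gamma>0$, it is $n^{\Theta(d\min\{h,\log n\})}$ for targets of star height at most $h$, for all $h\ge1$. In particular, one missing successor per symbol can force superpolynomial size for a SORE, but not for a chain regular expression (CHARE). Finally, we discuss noise and edges that are missing at random.

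## 1. INTRODUCTION

### 1.1 Motivation

Bex, Neven, Schwentick and Tuyls [2] infer the content model of an XML element in two steps. The algorithm 2T-INF records which symbols follow each other in the data. This gives a single occurrence automaton (SOA), whose edges are the observed 2-grams. The algorithm REWRITE then turns the SOA into a SORE. If the sample is representative of a target SORE with $n$ symbols, the result has $n$ symbol occurrences.

Samples are seldom representative. In the running example of [2], the target $((b?(a+c))^+d)^+e$ has fourteen 2-grams. The sample $\{bacacdacde,\ cbacdbacde\}$ misses six of them, and REWRITE fails. The algorithm iDTD therefore adds edges until a SORE appears.

Adding edges is a guess, since an absent 2-gram may reflect a real constraint. The argument in [2] against an exact translation is that some SOAs need exponentially long regular expressions (REs). But the automata met in inference are not arbitrary: they are close to automata with the shortest expressions possible. This suggests the following question.

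> *How quickly does a SORE lose its conciseness as 2-grams go missing?*

### 1.2 Problem setting

We are given an SOA obtained from that of a SORE with $n$ symbols by deleting edges. We want the least number of symbol occurrences in an equivalent RE, which need be neither single occurrence nor deterministic. We measure the incompleteness in two ways:

1. by the total number $k$ of missing edges; and
2. by the **deficiency** $d$, the largest number of missing edges that leave one symbol.

Throughout, logarithms are binary, and for $k\ge0$ and $d\ge1$ we write
$$\varphi(k)=\sqrt{k\log(k+2)},\qquad w=\min\{n,\ d\log n\}.$$

### 1.3 Approach

The automata in question are dense, so we eliminate complete bipartite sets of edges instead of states. Each elimination costs a factor of four. The syntax tree of the target supplies balanced cuts that consist of few such sets, and this gives the upper bounds.

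Conversely, each state of any automaton for a 2-testable language determines a complete bipartite set of 2-grams. We obtain the lower bounds from SOAs that keep large strongly connected parts after many such sets are deleted.

### 1.4 Outline and Contributions

We prove the following worst-case sizes, for large $n$.

1. For $k$ missing edges, the size is $2^{\Theta(\log n+\min\{n,\varphi(k)\})}$, for SOREs and for CHAREs alike. Polynomial size is thus guaranteed precisely up to $k=O(\log^2 n/\log\log n)$. (Theorems 1 and 3)
2. For deficiency at most $d$ and star height at most $h$, where $d,h\ge1$, the size is
$$2^{\Theta(w\cdot\min\{h,\ \log(2n/w)\})}.$$
For CHAREs it is $2^{\Theta(w)}$. At $d=1$, CHAREs remain polynomial, whereas SOREs reach $n^{\Theta(\log n)}$. (Theorems 1, 2 and 4)
3. For $k$ missing and $\ell$ spurious edges, the size is $2^{\Theta(\log n+\min\{n,\varphi(k)+\ell\})}$. In the exponent, noise is almost quadratically more expensive than missing data. (Theorem 5)

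We also show that for $(a_1+\dots+a_n)^+$, deleting edges independently with probability between $(\ln n)/n$ and $1/2$ typically attains the CHARE bound (Theorem 6).

Section 3 contains the definitions. Sections 4 and 5 prove the upper bounds, and Sections 6 to 8 prove the lower bounds. Section 9 treats noise and random deletions.

## 2. RELATED WORK

**DTD inference.** SOREs, CHAREs and the repair approach come from [2, 3]. Freydenberger and Kötzing [8] compute SOREs and CHAREs that are inclusion-minimal among those containing a sample. These works keep the size linear and allow the language to grow. We know of no earlier bounds for exact translation in terms of the distance to a SORE.

**Automata to RE translation.** Ehrenfeucht and Zeiger [5] proved an exponential lower bound. Gelade and Neven [9] gave two SOREs of size $O(m^2)$ whose intersection needs size $2^{m-1}$. Gruber and Holzer [10] obtained optimal exponential bounds from star height and expanders. The classical hard automata are sparse when written as SOAs. Read as incomplete versions of $(a_1+\dots+a_m)^+$, they miss about $m^2$ edges, so they yield at best $2^{\Omega(\sqrt k)}$ and $2^{\Omega(d)}$. They say nothing about constant deficiency. Upper bounds from vertex separators appear in [6, 11]. We use a similar recursion, but our graphs need not have small vertex separators.

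**Star height.** We rely on Eggan's theorem [4] and the star height lemma of [10]. Section 6 adapts McNaughton's argument [15] and the cops-and-robber view of cycle rank [10] to the deletion of complete bipartite edge sets. Hashiguchi and Honda [13] showed that star height is computable for strictly locally testable languages.

**Rectangle covers.** The random rectangle in Lemma 3 goes back to Alon [1]; see also [17, Section 5.4]. The order of magnitude in Proposition 2 is familiar from the work of Erdős, Kierstead and Trotter [7] on the dimension of random bipartite orders. We need it for all large submatrices at once, so we include a proof. Section 5 uses probability amplification in the manner of Valiant [18].

## 3. DEFINITIONS

REs are built from symbols, $\varepsilon$ and $\emptyset$ by binary disjunction and concatenation, the operator $?$, and the **iterations** $^+$ and $^*$. The **width** of an RE is its number of symbol occurrences, and its **star height** is the nesting depth of its iterations. A **SORE** is an RE without $\varepsilon$ and $\emptyset$ in which no symbol occurs twice. A **CHARE** is a SORE that is a concatenation of disjunctions of symbols, each possibly followed by $?$, $^+$ or $^*$. Its star height is at most one.

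An **SOA** $G$ is a digraph on a set of symbols, loops allowed, with sets of initial and final symbols. We identify a walk with its nonempty string of vertices. The language $L(G)$ consists of the walks from an initial to a final symbol, and possibly $\varepsilon$. We write $\mathrm{size}(G)$ for the least width of an RE defining $L(G)$.

For a SORE $r$, let $\Sigma_r$ be its set of symbols. Let $\mathrm{first}(r)$ and $\mathrm{last}(r)$ be the sets of symbols that can begin and end its strings. These are the initial and final symbols of the SOA $A_r$ for $L(r)$. Its edge set is the union of

- $\mathrm{last}(s)\times\mathrm{first}(s')$ over all subexpressions $ss'$, and
- $\mathrm{last}(s)\times\mathrm{first}(s)$ over all subexpressions $s^+$ and $s^*$.

A **sub-SOA** of $r$ is an SOA $G$ on $\Sigma_r$ with $E(G)\subseteq E(A_r)$. The edges in $E(A_r)\setminus E(G)$ are **missing**. Our upper bounds allow arbitrary initial and final symbols. We call $G$ **sampled** if it has the initial and final symbols of $A_r$ and each of its symbols and edges lies on an accepted walk. Such a $G$ is the output of 2T-INF on a finite subset of $L(r)$.

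A **rectangle** is a possibly empty set of pairs $P\times N$. A **biclique** of $G$ is a rectangle contained in $E(G)$. In a pair $(x,y)$, we call $x$ the row and $y$ the column. We write $[m]=\{1,\dots,m\}$.

## 4. FROM INCOMPLETE SOA TO RE

For a digraph $D$, let $W_D(X,Y)$ be the set of its walks that start in $X$ and end in $Y$. Let $\sigma(D)$ be the maximum, over all $X$ and $Y$, of the least width of an RE for $W_D(X,Y)$. Then $\mathrm{size}(G)\le\sigma(G)$. Moreover, $\sigma\le1$ on a single vertex, and $\sigma$ is subadditive on disjoint unions.

**LEMMA 1.** *Adding a rectangle of edges to a digraph multiplies $\sigma$ by at most 4.*

PROOF. Let $D'$ be $D$ with $P\times N$ added. Cutting a walk at its new edges gives the following form of the McNaughton–Yamada identity [16]:
$$W_{D'}(X,Y)=W_D(X,Y)\ \cup\ W_D(X,P)\,W_D(N,P)^*\,W_D(N,Y).\qquad\square$$

Since each row is a rectangle, every digraph on $n$ vertices has $\sigma\le n4^n$.

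**EXAMPLE 1.** Delete the edge $a_1a_2$ from the SOA of $(a_1+\dots+a_n)^+$. The edges leaving $a_1$ form one rectangle and all other edges form a second. So width $16n$ suffices.

**LEMMA 2.** *Let $r$ be a SORE.*

*(a) For every subexpression $v$, the edges of $A_r$ that leave $\Sigma_v$ form a rectangle, and so do those that enter $\Sigma_v$.*

*(b) Let $U\subseteq\Sigma_r$, with $|U|\ge2$, carry nonnegative weights of total $\mu>0$. For some subexpression $v$, the sets $U_1=U\cap\Sigma_v$ and $U_2=U\setminus\Sigma_v$ are nonempty, $U_2$ has weight at most $2\mu/3$, and $U_1$ has weight at most $2\mu/3$ or is a singleton.*

PROOF. (a) If the subexpression $s$ contains $v$, then $\mathrm{last}(s)\cap\Sigma_v$ is either empty or $\mathrm{last}(v)$, by induction on $s$. Edges leaving $\Sigma_v$ are created at proper ancestors of $v$. Hence they form a union of sets $\mathrm{last}(v)\times Z$. The entering edges are symmetric.

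(b) Descend from the root, always to a heaviest child, until the weight is at most $2\mu/3$ or a leaf is reached. The final node has weight above $\mu/3$. $\square$

With unit weights, both parts have at most $2|U|/3$ elements.

**LEMMA 3.** *Let $M\subseteq P\times N$, where $|P|,|N|\le n$ and $n\ge2$. Put $B=(P\times N)\setminus M$.*

*(a) Suppose that $M$ has at most $d$ pairs in each row, where $d\ge1$. There is a random rectangle inside $B$ that contains each given pair of $B$ with probability at least $\delta=1/(e(d+1))$. Moreover, $B$ is a union of $O(d\log n)$ rectangles.*

*(b) If $|M|\le k$, where $k\ge1$, then $B$ is a union of $O(\varphi(k))$ rectangles.*

PROOF. (a) Select each column independently with probability $1/(d+1)$. Then select all rows that have no pair of $M$ in a selected column. A pair of $B$ is covered with probability at least $\frac1{d+1}(1-\frac1{d+1})^d\ge\delta$. After $\lceil(2\ln n+1)/\delta\rceil$ independent trials, the expected number of uncovered pairs is below one.

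(b) One rectangle covers the rows that do not meet $M$, and another covers the columns that do not. At most $k$ rows and $k$ columns remain. Put $d=\lceil\sqrt{k/\log(k+2)}\rceil$. At most $k/d$ rows have more than $d$ pairs of $M$, and each of them gets its own rectangle. By (a), the other rows need $O(d\log(k+2))$ rectangles. $\square$

The translation splits the alphabet by Lemma 2 and translates both parts recursively. It then restores the edges between them by Lemmas 3 and 1.

**THEOREM 1.** *Let $G$ be a sub-SOA of a SORE with $n\ge2$ symbols.*

*(a) If at most $k$ edges are missing, then $\sigma(G)\le n^7\,2^{O(\varphi(k))}$.*

*(b) If the deficiency is at most $d$, where $d\ge1$, then $\sigma(G)\le2^{O(w\log(2n/w))}$.*

PROOF. Write $\sigma(U)$ for the value of $\sigma$ on the subgraph induced by $U$. For a split as in Lemma 2, the edges of $G$ between $U_1$ and $U_2$ form two rectangles with the missing edges removed. If they are a union of $t$ rectangles, then
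$$\sigma(U)\le4^t\,(\sigma(U_1)+\sigma(U_2)).\tag{1}$$

(a) Let $k(U)$ count the missing edges with both ends in $U$. We show by induction on $|U|$ that $\sigma(U)\le|U|^72^{C\varphi(k(U))}$ for a constant $C$. This is clear for singletons.

If $k(U)=0$, split with unit weights. Then $t=2$, and the bound follows from $16((1/3)^7+(2/3)^7)<1$.

Otherwise, weight each symbol by its number of missing successors in $U$. Each part is then a singleton or satisfies $k(U_i)\le2k(U)/3$. In the latter case, $\varphi(k(U_i))\le\sqrt{2/3}\,\varphi(k(U))$. Lemma 3(b) gives $t\le C_0\varphi(k(U))$ for a constant $C_0$. The bound follows from (1) with $C=11C_0$, because $2+11\sqrt{2/3}<11$.

(b) Always split with unit weights. At depth $j$ we have $|U|\le(2/3)^jn$. Covering row by row, or by Lemma 3(a), gives $t=O(\min\{(2/3)^jn,\ w\})$. The first $O(\log(2n/w))$ of these bounds are $O(w)$ each, and the rest sum to $O(w)$. Unfolding (1) gives $\sigma(G)\le n\,2^{O(w\log(2n/w))}$. Finally, $n\le2^w$. $\square$

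## 5. CHARES AND BOUNDED STAR HEIGHT

For constant $d$, Theorem 1 gives $n^{O(\log n)}$. To obtain a polynomial for CHAREs, we cannot afford a full cover at each level of the recursion. Instead we guess the rectangles that a string will use, and repeat the guess only often enough to keep the success probability constant.

**THEOREM 2.** *Let $G$ be a sub-SOA of deficiency at most $d$ of a SORE $r$ with $n\ge2$ symbols and star height at most $h$, where $d,h\ge1$. Then $\sigma(G)\le n^{O(dh)}$.*

PROOF. For a subexpression $s$ of $r$, let $G_s$ be the digraph on $\Sigma_s$ with edge set $E(A_s)\cap E(G)$. The **atoms** of $s$ are its maximal subexpressions of the form $v^+$ or $v^*$, together with its symbols that lie under no iteration of $s$. Let $\sigma_0$ be the maximum of $\sigma(G_z)$ over the atoms $z$ of $s$.

CLAIM. $\sigma(G_s)\le n^{O(\log 2d)}\sigma_0$.

On the symbols of an atom $z$, the graph $G_s$ coincides with $G_z$. Edges between different atoms go from left to right. The **type** of a walk records, for each atom it visits, the first and last symbol read there. There are at most $\prod_z(1+|\Sigma_z|^2)\le4^n$ types. An RE **captures** a type if its language contains all walks of that type.

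For a union $U$ of atoms, let $W_U(X,Y)$ be the set of walks of $G_s$ inside $U$ from $X$ to $Y$. Consider Algorithm 1. Its step 2 is the descent of Lemma 2(b), with the atoms as leaves of unit weight.

---

**Algorithm 1** GUESS$(U,X,Y)$

**Output:** a random RE defining a subset of $W_U(X,Y)$

1. If $U$ is one atom, return an RE of least width for $W_U(X,Y)$.
2. Split $U$ into $U_1=U\cap\Sigma_v$ and $U_2=U\setminus\Sigma_v$, each with at most two thirds of the atoms.
3. Repeat the following $\lceil8/\delta^2\rceil$ times independently.
   - By Lemma 3(a), independently draw a rectangle $P\times N$ of edges from $U_2$ to $U_1$ and a rectangle $P'\times N'$ of edges from $U_1$ to $U_2$.
   - With each occurrence of $R_i(\cdot,\cdot)$ standing for a fresh call GUESS$(U_i,\cdot,\cdot)$, form
$$\begin{aligned}&R_1(X,Y)+R_2(X,Y)+R_2(X,P)R_1(N,Y)\\&\quad+R_1(X,P')R_2(N',Y)+R_2(X,P)R_1(N,P')R_2(N',Y).\end{aligned}$$
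4. Return the disjunction of these expressions.

---

The rectangles are bicliques of $G_s$, so the output defines a subset of $W_U(X,Y)$. We show by induction that it captures each type occurring in $W_U(X,Y)$ with probability at least $1/2$.

The atoms in $\Sigma_v$ are consecutive. Hence a walk visits the two parts in one of the five patterns of step 3. Its type determines the pattern, the at most two crossing edges, and the types of the at most three pieces. With probability at least $\delta^2$, the rectangles contain the crossing edges. Given that, the pieces are captured with probability at least $1/8$. So all repetitions fail with probability at most $1/e<1/2$.

Each call makes $9\lceil8/\delta^2\rceil=O(d^2)$ further calls, and the depth is $O(\log n)$. The output therefore has width at most $n^{O(\log2d)}\sigma_0$. The disjunction of $2n+1$ independent outputs for $U=\Sigma_s$ captures all the required types with positive probability. This proves the claim.

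If an atom $z$ is $v^+$ or $v^*$, then $G_z$ arises from $G_v$ by adding the non-missing edges of $\mathrm{last}(v)\times\mathrm{first}(v)$. Lemmas 3(a) and 1 give $\sigma(G_z)\le n^{O(d)}\sigma(G_v)$. Since $v$ has smaller star height than $s$, the theorem follows by induction on star height. $\square$

## 6. FROM BICLIQUES TO STAR HEIGHT

The **cycle rank** of a digraph is 0 if it is acyclic. If it is strongly connected and has an edge, the cycle rank is one plus the least cycle rank obtainable by deleting a vertex. Otherwise it is the maximum over the strongly connected components, which we simply call **components**. The star height of a language is the least star height of an RE defining it. We use two known results; see also [12, Theorem 3 and Lemma 4].

- The star height of a regular language is the least cycle rank of an NFA with $\varepsilon$-transitions accepting it [4].
- Every RE for a language of star height $\eta$ has width at least $2^{(\eta-1)/3}-1$ [10].

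Call a digraph **cyclic** if it is strongly connected and has an edge. Two players play the following game on an SOA $G$. Runner first chooses a cyclic subgraph $D_0$ that contains an initial and a final symbol. In round $i$, Blocker names a biclique of $G$. Runner must answer with a cyclic subgraph $D_i\subseteq D_{i-1}$ that has no edge in this biclique.

**PROPOSITION 1.** *If Runner has a strategy to survive $t$ rounds, then $\mathrm{size}(G)\ge2^{t/3}-1$.*

PROOF. Take any $\varepsilon$-NFA for $L(G)$. Deleting states does not increase cycle rank, so we may assume that every state lies on an accepting path. A set $Q$ of states **reads** a subgraph $D$ if every walk of $D$ labels a path inside $Q$. Every walk of $D_0$ is a factor of an accepted string, so the set of all states reads $D_0$.

CLAIM 1. *If $Q$ reads a cyclic subgraph $D$, then so does some component of $Q$.*

Otherwise, choose for each component a walk of $D$ that it cannot read. By strong connectivity, some walk $\alpha$ of $D$ has all these walks as factors, and some walk of $D$ contains $|Q|$ disjoint copies of $\alpha$. A path in $Q$ changes component fewer than $|Q|$ times. So one copy of $\alpha$ is read within one component, a contradiction.

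For a state $q$, let $P_q$ be the set of symbols that can be read last on a path into $q$. Let $N_q$ be the set of symbols that can be read first on a path out of $q$. Each pair in $P_q\times N_q$ is a 2-gram of an accepted string. Hence $P_q\times N_q$ is a biclique of $G$.

CLAIM 2. *If $Q$ reads a cyclic subgraph $D$ with no edge in $P_q\times N_q$, then $Q\setminus\{q\}$ reads $D$.*

Extend a given walk $\alpha$ of $D$ to a walk $a\alpha b$ of $D$, and read the latter inside $Q$. The subpath between the transitions for $a$ and $b$ reads $\alpha$. Each of its states lies between two consecutive symbols of $a\alpha b$, so none of them is $q$.

Now suppose that $Q$ reads $D$ and that Runner can survive $i$ more rounds from $D$. We show by induction on $i$ that $Q$ has cycle rank at least $i+1$. By Claim 1, a component $Q'$ reads $D$. It reads arbitrarily long strings, so it has a cycle. This settles $i=0$.

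For $i>0$, take any $q\in Q'$, and let $D'$ be Runner's answer to $P_q\times N_q$. By Claim 2, $Q'\setminus\{q\}$ reads $D'$, so it has cycle rank at least $i$. This holds for every $q$, which completes the induction. Thus $L(G)$ has star height at least $t+1$. $\square$

## 7. ROBUST SETS OF MISSING EDGES

Call $M\subseteq[m]^2$ **$\tau$-robust** if, for all $S,T\subseteq[m]$ of size at least $m/4$, the set $(S\times T)\setminus M$ is not a union of $\tau$ rectangles. Sparse random sets are robust.

**PROPOSITION 2.** *Let $1000/m\le p\le1/2$, $c=1/6400$ and $t=\lfloor cm\min\{1,p\log m\}\rfloor$. Put each pair of $[m]^2$ into $M$ independently with probability $p$. With probability $1-o(1)$ as $m\to\infty$, uniformly in $p$, there are no $S,T$ of size at least $m/8$ for which $(S\times T)\setminus M$ is a union of $t$ rectangles.*

PROOF. A cover restricts to subsets, so it suffices to treat $|S|=|T|=s=\lceil m/8\rceil$. There are at most $4^m$ choices of $S$ and $T$. We assume throughout that $m$ is large.

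**Case 1: $p\le m^{-0.01}$.** Fix $S$ and $T$, and let $Z=M\cap(S\times T)$. We have $ps^2\ge15m$. By the Chernoff bound, $|Z|<ps^2/2$ has probability at most $e^{-ps^2/8}\le e^{-1.8m}$.

The probability that $Z$ equals a prescribed set of at least $ps^2/2$ pairs is at most $p^{ps^2/2}\le2^{-ps^2(\log m)/200}$. Since $t\le8cps\log m$, the number of unions of $t$ rectangles in $S\times T$ is at most $4^{st}\le2^{ps^2(\log m)/400}$. So the failure probability for $S$ and $T$ is at most
$$e^{-1.8m}+2^{-m(\log m)/30}=o(4^{-m}).$$

**Case 2: $p>m^{-0.01}$.** Let $a=\lceil3(\ln m)/p\rceil\le m^{0.02}$. The probability that some $a\times a$ rectangle avoids $M$ is at most $m^{2a}e^{-pa^2}\le m^{-a}$. So we need only exclude covers in which each rectangle has a side with fewer than $a$ elements.

Recording one such side for each nonempty rectangle gives a **sketch**. It consists of $S$, $T$, a family $\mathcal P$ of subsets of $S$, and a family $\mathcal N$ of subsets of $T$. The families have at most $t$ members in total, each of size below $a$. There are at most $4^m(2m^a+1)^t\le\exp(m^{1.03})$ sketches.

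A pair $(x,y)\in(S\times T)\setminus M$ **escapes** the sketch if

- every $P\in\mathcal P$ containing $x$ has an element $x'$ with $(x',y)\in M$, and
- every $N\in\mathcal N$ containing $y$ has an element $y'$ with $(x,y')\in M$.

An escaping pair lies in no rectangle that avoids $M$ and has a recorded side. By the union bound, it suffices to prove the following.

CLAIM. *For a fixed sketch, the probability that no pair escapes is at most $\exp(-m^{1.5}/800)$.*

Let $S_1$ consist of the rows of $S$ that lie in at most $m^{0.1}$ members of $\mathcal P$. This excludes at most $ta/m^{0.1}\le m^{0.92}$ rows. Let $S_2$ consist of those $x\in S_1$ for which no $P\in\mathcal P$ has $P\cap S_1=\{x\}$. This excludes at most $t$ more rows, so $|S_2|\ge m/10$.

For $j\ge2$, put $g(j)=-\ln(1-(1-p)^{j-1})$. Since $-\ln(1-e^{-z})\le1/z$ for $z>0$, we have $g(j)\le1/(p(j-1))$, and so $j\,g(j)\le2/p$. For $x\in S_2$, define
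$$\mathrm{cost}(x)=\sum_{P\in\mathcal P:\ x\in P}g(|P\cap S_1|).$$
These costs sum to at most $2t/p\le2cm\log m$. Hence at least $m/20$ rows of $S_2$ have cost at most $40c\log m\le(\ln m)/100$. Call them cheap.

For $x\in S_1$, let $\Gamma(x)$ be the union of $\{x\}$ and all sets $P\cap S_1$ with $x\in P\in\mathcal P$. Then $|\Gamma(x)|\le m^{0.12}$, and the relation $x'\in\Gamma(x)$ is symmetric. So $\Gamma(x)$ meets $\Gamma(x'')$ for at most $m^{0.24}$ rows $x''$. Greedily choose a set $S_3$ of at least $m^{0.76}/20$ cheap rows whose sets $\Gamma(x)$ are pairwise disjoint. Define $T_1$, $T_2$, $T_3$, costs and sets $\Gamma(y)$ for the columns in the same way.

For $(x,y)\in S_3\times T_3$, let $E_{xy}$ be the event that $(x,y)$ escapes with all witnesses $x'$ in $S_1\setminus\{x\}$ and all witnesses $y'$ in $T_1\setminus\{y\}$. Each demand for a witness is an increasing event that does not involve the pair $(x,y)$. By Harris's inequality, increasing events in a product space are positively correlated. Hence
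$$\Pr[E_{xy}]\ge(1-p)\,e^{-\mathrm{cost}(x)-\mathrm{cost}(y)}\ge m^{-0.02}/2.$$
The event $E_{xy}$ depends only on the pairs in $\Gamma(x)\times\Gamma(y)$. These sets are pairwise disjoint, so the events are independent. There are at least $m^{1.52}/400$ of them, and the claim follows. $\square$

**COROLLARY 1.** *For all large $m$ and all $d\ge16000$, there is a $\tau$-robust $M\subseteq[m]^2$, with $\tau=\Omega(\min\{m,d\log m\})$, that has at most $d$ pairs in each row and contains no full row or column.*

PROOF. Apply Proposition 2 with $p=\min\{d,m\}/(16m)$. A full row or column occurs with probability $o(1)$. By Markov's inequality, a given row has more than $d$ pairs with probability at most $1/16$. So with probability at least $1/2$ there are at most $m/8$ such rows. Take a favourable outcome and remove these rows from $M$. Every set of at least $m/4$ rows contains at least $m/8$ unchanged rows, so the result is $t$-robust. $\square$

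## 8. AUTOMATA WITHOUT CONCISE EXPRESSIONS

### 8.1 Nested targets

We build targets in which Blocker has to pay again at every level of nesting. A **corridor** is a concatenation of $\lambda$ symbols. Define
$$\rho_1=(\kappa)^+,\qquad\rho_j=\big(\kappa\,(\rho_{j-1}+\rho'_{j-1})\,\kappa'\big)^+.$$
Here $\kappa$ and $\kappa'$ are corridors, $\rho'_{j-1}$ is a copy of $\rho_{j-1}$, and all symbols are distinct. The SORE $\rho_h$ has star height $h$ and fewer than $2^{h+1}\lambda$ symbols.

Its iterated subexpressions, called **modules**, form a complete binary tree with $h$ levels. Let $H=A_{\rho_h}$. Every symbol of $H$ has at most two successors. Every module induces a cyclic subgraph, and no edge joins two sibling modules.

A **blow-up** of $\rho_h$ replaces each symbol $u$ by the disjunction of a set $V_u$ of fresh symbols. It is a SORE, and its edges are the sets $V_u\times V_{u'}$ for $(u,u')\in E(H)$. For $h=\lambda=1$ it is a CHARE.

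Let $G$ be a sub-SOA of a blow-up, with the same initial and final symbols. For a module $v$, let $G_v$ be the subgraph induced by the sets $V_u$ with $u$ in $v$. We call $G$ **$\tau$-stable** if each module $v$ can be given a nonempty family of nonempty vertex sets of $G_v$, its **layers**, such that:

1. every layer of a module is a layer of its parent;
2. the root has a layer of initial symbols and a layer of final symbols; and
3. after the edges of at most $\tau$ bicliques of $G$ are deleted from $G_v$, some cyclic component contains more than half of every layer of $v$.

The component in condition 3 is unique, and we call it the **core**.

**PROPOSITION 3.** *If $G$ is $\tau$-stable, then $\mathrm{size}(G)\ge2^{h\lfloor\tau/2\rfloor/3}-1$.*

PROOF. Runner maintains a module $v$, initially the root. Call a biclique named so far *relevant* if it contains an edge of $G_v$. Runner always plays the core of $G_v$ with the relevant bicliques deleted. By condition 2, the first choice is legal.

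Play proceeds in $h$ phases of $\lfloor\tau/2\rfloor$ rounds. Runner ensures that at most $\lfloor\tau/2\rfloor$ bicliques are relevant at the start of each phase. Then at most $\tau$ are relevant during the phase, so the core exists.

No biclique contains edges of two sibling modules, since it would then contain an edge joining them. So after each phase but the last, Runner can move to a child for which at most half as many bicliques are relevant. This restores the invariant.

Each new core is a strongly connected subgraph of the graph in which the previous core was taken. The two cores meet, because both contain more than half of a common layer. Hence the new core lies inside the previous one. Proposition 1 now applies. $\square$

### 8.2 Large deficiency

**LEMMA 4.** *Let $M\subseteq[m]^2$ be $\tau$-robust, with $m\ge2$. Take $\lambda=1$ and $V_u=\{u\}\times[m]$. For every $(u,u')\in E(H)$ and $(i,j)\in M$, delete the edge from $(u,i)$ to $(u',j)$. The resulting SOA is $\tau$-stable. It is sampled if $M$ contains no full row or column.*

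PROOF. The layers of $v$ are the sets $V_u$ with $u$ in $v$. Delete at most $\tau$ bicliques from $G_v$. Number the components so that no edge leads to a smaller number.

Let $\mathrm{lo}(u)$ be the least $i$ such that the components numbered at most $i$ contain at least $m/4$ symbols of $V_u$. Let $\mathrm{hi}(u)$ be the greatest $i$ such that the components numbered at least $i$ do. Then $\mathrm{lo}(u)\le\mathrm{hi}(u)$.

Let $(u,u')$ be an edge of $H$ inside $v$. A biclique meets $V_u\times V_{u'}$ in a rectangle that avoids $M$. By robustness, some edge survives from any $m/4$ symbols of $V_u$ to any $m/4$ symbols of $V_{u'}$. Therefore $\mathrm{hi}(u)\le\mathrm{lo}(u')$.

The module is cyclic, so all these numbers are equal. The component with this number omits fewer than $m/4+m/4$ symbols of each layer. It has at least two symbols, so it is cyclic.

If $M$ has no full row or column, then every symbol of $G$ can be continued forwards and backwards along each edge of $H$. Thus every symbol and edge lies on an accepted walk. $\square$

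**THEOREM 3.** *For all large $n$ and all $k\ge0$, some CHARE with at most $n$ symbols has a sampled sub-SOA $G$ with at most $k$ missing edges and*
$$\mathrm{size}(G)\ge2^{\Omega(\log n+\min\{n,\varphi(k)\})}.$$

PROOF. The SOA of $a_1+\dots+a_n$ has size $n$. So it suffices to reach $2^{\Omega(\min\{n,\varphi(k)\})}$ when this minimum is large.

Let $m\le n$ be largest with $m\lceil m/\log m\rceil\le k$. Then $m=\Omega(\min\{n,\varphi(k)\})$. Corollary 1 with $d=\lceil m/\log m\rceil$ gives an $\Omega(m)$-robust set of at most $k$ pairs. Apply Lemma 4 and Proposition 3 with $h=1$. $\square$

### 8.3 Deficiency one

One missing pair per row is too little for robustness. A second difficulty is that $H$ branches, while a symbol can now miss a successor in only one branch. We therefore give each cycle of $H$ its own symbols, and let long corridors reconnect what Blocker separates.

**LEMMA 5.** *For all $h,\tau\ge1$, let $\lambda=2\tau+2$ and $m=4^{\tau+1}+1$. Some blow-up of $\rho_h$ with at most $2\cdot8^h\lambda m$ symbols has a sampled $\tau$-stable sub-SOA of deficiency one.*

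PROOF. Let $v$ be a module and $z$ a leaf module in its subtree, possibly $v$ itself. Let $C(v,z)$ be the cycle of $H$ that starts at the first symbol of $v$, passes once through $z$, continues to the last symbol of $v$, and returns by the iteration of $v$. There are $h2^{h-1}\le4^h$ such cycles, and they cover all symbols of $H$.

Let $V_u$ consist of the triples $(C,u,i)$, where $C$ is one of these cycles through $u$ and $i\in[m]$. If $u'$ follows $u$ on $C$, delete the edge from $(C,u,i)$ to $(C,u',i)$. Every symbol loses exactly one successor and one predecessor. Hence the deficiency is one and the SOA is sampled.

The *cycles of $v$* are the $C(v',z)$ with $v'$ in the subtree of $v$. The layers of $v$ are the sets $\{C\}\times\{u\}\times[m]$, where $C$ is a cycle of $v$ and $u$ lies on $C$. Conditions 1 and 2 are clear.

Now delete at most $\tau$ nonempty bicliques from $G_v$. In each biclique $P\times N$, the set $N$ consists of successors of a single symbol. So it meets at most two sets $V_u$. Call these $u$ *touched*. At most $2\tau$ symbols of $H$ are touched.

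Fix a cycle $C$ of $v$. Call $i,j\in[m]$ equivalent if, for every $u$ on $C$ and every deleted $P\times N$, the set $N$ contains both or neither of $(C,u,i)$ and $(C,u,j)$. At most $2\tau$ of these tests are nontrivial, so there are at most $4^\tau$ classes.

For each class $A$ with $|A|\ge3$, call the set $\{(C,u,i):u\text{ on }C,\ i\in A\}$ a **strand** of $C$. The smaller classes have at most $2\cdot4^\tau<m/2$ elements in total. So the strands contain more than half of every layer.

CLAIM 1. *Every strand induces a cyclic subgraph.*

Let $u'$ follow $u$ on $C$, and let $i\ne j$ belong to $A$. Suppose that the edge from $(C,u,i)$ to $(C,u',j)$ lies in a deleted $P\times N$. By equivalence, $(C,u',i)\in N$. Then $P\times N$ contains a missing edge, which is impossible. So all these edges survive.

Since $|A|\ge3$, any two elements of $A$ are joined by a sequence in $A$ of any prescribed number of steps, at least two, in which consecutive elements differ. Following $C$ with such a sequence proves the claim.

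CLAIM 2. *If two cycles of $v$, equal or not, share a corridor, then all their strands lie in one component.*

The corridor contains $2\tau+1$ edges with distinct heads. So for one of them, $(u,u')$, the head is untouched. All edges of $G$ from $V_u$ to $V_{u'}$ survive. A symbol of one strand in $V_u$ misses only one successor, while any other strand has at least three symbols in $V_{u'}$. So there is an edge from each strand to every other, and Claim 1 finishes the argument.

Every cycle $C(v',z)$ of $v$ shares the corridor of $z$ with $C(v,z)$. All cycles $C(v,z)$ share the first corridor of $v$. Hence all strands lie in one component, which proves condition 3. $\square$

**THEOREM 4.** *For all large $n$ and all $d,h\ge1$, some SORE with at most $n$ symbols and star height at most $h$ has a sampled sub-SOA $G$ of deficiency at most $d$ with*
$$\mathrm{size}(G)\ge2^{\Omega(w\cdot\min\{h,\log(2n/w)\})}.$$
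*For $h=1$, the SORE can be chosen to be a CHARE.*

PROOF. First let $d<32000$, so that $w=\Theta(\log n)$. For $h=1$, the CHARE $a_1+\dots+a_n$ suffices. Otherwise, apply Lemma 5 with $\tau=\lfloor(\log n)/8\rfloor$ and height $h'=\min\{h,\lfloor(\log n)/6\rfloor\}$. The number of symbols is $O(n^{3/4}\log n)$, which is at most $n$. Proposition 3 gives size $2^{\Omega(h'\log n)}$, as required.

Now let $d\ge32000$. Put
$$m=\lfloor\max\{\sqrt n,\ w/4\}\rfloor,\qquad h'=\min\{h,\ \lfloor\log(n/m)\rfloor-1\}.$$
We have $n/m\ge\min\{\sqrt n,\ 4n/w\}\ge4$. Hence $h'\ge1$ and $h'=\Omega(\min\{h,\log(2n/w)\})$.

Corollary 1 gives a $\tau$-robust set with at most $\lfloor d/2\rfloor$ pairs per row, where $\tau=\Omega(\min\{m,d\log m\})=\Omega(w)$. Apply Lemma 4 with height $h'$. There are fewer than $2^{h'+1}m\le n$ symbols. The deficiency is at most $d$, because $H$ has out-degree at most two. For $h=1$ the target is a CHARE. Proposition 3 gives the bound. $\square$

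Theorem 4 matches the smaller of the bounds in Theorems 1(b) and 2. Theorem 3 matches Theorem 1(a) combined with the general bound $n4^n$.

## 9. EXTENSIONS

**Noise.** Invalid documents contribute **spurious** edges, that is, edges between symbols of the target $r$ that are not in $A_r$.

**THEOREM 5.** *Let $n$ be large. Among the SOAs obtained from the SOA of a SORE with at most $n$ symbols by deleting at most $k$ edges and adding at most $\ell$ edges, the largest size is*
$$2^{\Theta(\log n+\min\{n,\ \varphi(k)+\ell\})}.$$

PROOF. A single edge is a rectangle. So Theorem 1(a) and Lemma 1 give the bound $n^72^{O(\varphi(k))}4^\ell$. The bound $n4^n$ always holds.

By Theorem 3, it remains to reach $2^{\Omega(\min\{n,\ell\})}$ when this minimum is large. As in [10], we use expanders. For some constant $\Delta$ and every large even $m$, there is a $\Delta$-regular graph on $[m]$ whose nontrivial eigenvalues have absolute value at most $\Delta/8$. By the expander mixing lemma, at least $\Delta m/32$ adjacent ordered pairs lie in $S\times T$ whenever $|S|,|T|\ge m/4$. See [14] for both facts.

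A rectangle of adjacent pairs has at most $\Delta^2$ elements. So the set $M$ of non-adjacent pairs is $\Omega(m)$-robust. Lemma 4 with $h=1$ and Proposition 3 give an SOA of size $2^{\Omega(m)}$. This is the SOA of $a_1+\dots+a_m$ with $\Delta m$ spurious edges. Take the largest even $m\le\min\{n,\ell/\Delta\}$. $\square$

**Random gaps.** Large iterated disjunctions are the content models for which [2] observes that many examples are needed. For these, the missing edges need not be chosen by an adversary.

**THEOREM 6.** *Let $(\ln n)/n\le p\le1/2$. Obtain $G$ from the SOA of $(a_1+\dots+a_n)^+$ by deleting each edge independently with probability $p$. With probability $1-o(1)$,*
$$\mathrm{size}(G)=2^{\Theta(\min\{n,\ pn\log n\})}.$$

PROOF. By the Chernoff bound, the deficiency exceeds $6pn$ with probability at most $n2^{-6pn}=o(1)$. Theorem 2 and the bound $n4^n$ give the upper bound. Proposition 2, Lemma 4 and Proposition 3, with $h=1$, give the lower bound. $\square$

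Thus, if a random fraction $1/\log n$ of the 2-grams is missing, an exact expression already needs width $2^{\Theta(n)}$.

## 10. DISCUSSION

We determined, up to constant factors in the exponent, what it costs to describe an incomplete SOA without repairing it. The cost is polynomial for $O(\log^2n/\log\log n)$ missing edges, and for bounded deficiency together with bounded star height. It can be superpolynomial for deeply nested targets that miss one successor per symbol. Bex et al. [2] prefer CHAREs on sparse data because they generalize from few examples. Our results give a further sense in which CHAREs tolerate missing data better than SOREs.

The bounds are asymptotic, and the constants in the lower bounds are too weak to apply to content models of practical size. The lower bounds hold for all REs, including the deterministic ones required by DTDs and XML Schema. The expressions built for the upper bounds need not be deterministic, so they apply to formalisms such as Relax NG.

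Our constructions use a SORE whose automaton contains the given SOA. The output of iDTD can serve, with $k$ and $d$ measured against it. We leave open whether the bounds for the *nearest* SORE can be attained efficiently from the automaton alone.
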